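\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Speed of Gradient-Free MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal scaling theory finds the best step size for a given Markov chain Monte Carlo algorithm. We optimize over the algorithm itself. For a class of smooth targets on $\R^d$, not necessarily products or log-concave, we consider all isotropic samplers that make $o(d)$ evaluations of the density per iteration. They need not be reversible, Markov or of accept-reject type. We show that the best possible squared jump distance per evaluation is asymptotically $4/I$, where $I$ is the Fisher information per coordinate. Optimally tuned random walk Metropolis achieves $33\%$ of this, and Barker's algorithm $24\%$. Under a regularity condition, every such sampler follows a Langevin diffusion whose speed obeys the same bound. An explicit exact algorithm attains the bound. It still does so when the log-density is observed with noise of variance $o(d^{1/4})$, and then outperforms the optimally tuned pseudo-marginal random walk by a factor proportional to that variance.
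\end{abstract}

\section{Introduction}

Many Markov chain Monte Carlo (MCMC) algorithms use only values of the target density, or noisy estimates of them. The standard way to compare them in high dimensions is due to \cite{rgg}. For a product target, one coordinate of the random walk Metropolis chain, sped up by the dimension $d$, converges to a Langevin diffusion. The speed of this diffusion is at most about $1.326/I$, where $I$ is the Fisher information of a coordinate, and the maximum occurs at acceptance rate $0.234$.

\cite{avlr} computed the speed for a general acceptance function. Their motivation was intractable targets, for which the Metropolis-Hastings (MH) rule cannot be implemented. They also pointed out that better acceptance functions cost more to simulate. Speeds are likewise known for multiple-try and delayed rejection algorithms \citep{bdm12,bdm14} and for the pseudo-marginal random walk \citep{strr}. See \cite{yrr} for non-product targets and \cite{dsz} for a unified treatment of MH proposals.

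Each of these results optimizes within one family of algorithms. They leave two questions open. How fast can \emph{any} algorithm be, per evaluation of the target? And how much speed must be given up when the target is intractable? We answer the first for isotropic samplers that use $o(d)$ evaluations per iteration, and the second for a range of noise levels that grows with $d$.
\begin{enumerate}
\item The expected squared jump distance per evaluation is at most $4/I+o(1)$ (Theorem~\ref{thm:limit}). Thus no such sampler improves on random walk Metropolis by more than a factor of $3.02$.
\item Under a regularity condition, the whole trajectory is close to a time-changed Langevin diffusion. Each $d$ evaluations advance its clock by at most $4/I$ (Theorem~\ref{thm:langevin}). Reversibility is not needed.
\item An exact algorithm attains $4/I$, even if each evaluation of the log-density has noise variance $\eta^2=o(d^{1/4})$ (Theorem~\ref{thm:bounce} and Corollary~\ref{cor:opt}). For comparison, the optimally tuned pseudo-marginal random walk achieves about $1.51/(I\eta^2)$.
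\end{enumerate}

We know of no earlier sharp constant for a class of this kind. Orders of magnitude have been studied for the spectral gap of random walk Metropolis \citep{alpw}, for multiproposal methods \citep{pz25}, for sampling with stochastic queries \citep{ccdr} and for Bernoulli factories \citep{sg}.

Several of our tools are borrowed. Random rotations are a standard device in query lower bounds \citep{chewi}. The balance between slope and curvature behind Theorem~\ref{thm:limit} is familiar from evolution strategies \citep{beyer01,jag}, as is the use of distant evaluations to overcome noise \citep{beyer98}. The proof of Theorem~\ref{thm:langevin} uses a drift-martingale decomposition in the spirit of \cite{mps}. The optimal move is an over-relaxation \citep{adler}. It is implemented as one bounce of the Hug algorithm of \cite{ls}, with the gradient replaced by finite differences in a random subspace \citep[see also][]{st,pz26}. What we add to these algorithms is a long-step regime in which they become optimal.

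Section~\ref{sec:class} defines the class of samplers. Section~\ref{sec:main} states the results, and Section~\ref{sec:compare} compares them with known optimal scalings. Section~\ref{sec:conc} discusses their limits. The proofs are in the appendices.

\section{Class of samplers}
\label{sec:class}

Let $\pi=e^{-U}$ be a probability density on $\R^d$.

\begin{defi}
\label{def:class}
An \emph{isotropic gradient-free sampler} is a process $\{X_n\}$ whose $n$th iteration has the following form.
\begin{enumerate}
\item A uniformly distributed orthogonal matrix $O_n$ is drawn, independently of the past.
\item A rule chooses vectors $v_1,v_2,\dots$ in turn. After each choice it receives the value of $U$ at $X_n+O_nv_j$, possibly with noise.
\item After finitely many evaluations the rule outputs a vector $v$, and $X_{n+1}=X_n+O_nv$.
\end{enumerate}
The rule is measurable but otherwise arbitrary. It may depend on $d$, on $\pi$, on the whole past and on additional randomness, but it sees $O_n$ only through the values received. The sampler is \emph{stationary} if every $X_n$ has law $\pi$.
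\end{defi}

Write $\Delta_n=X_{n+1}-X_n$, and let $K_n$ be the dimension of the span of $v_1,v_2,\dots$. The number of evaluations is at least $K_n$. Throughout, we assume that
\[
K_n<k\quad\text{for a deterministic }k=k_d=o(d).
\]

The class contains the Gaussian random walk with any acceptance function. It contains the isotropic multiple-try, delayed rejection and pseudo-marginal variants, hit-and-run, and slice sampling along random lines. Adaptive step sizes and acceptance rules with memory are allowed. A fixed preconditioner is covered by changing coordinates.

Following \cite{avlr}, let $\mathcal A$ be the class of acceptance probabilities $\alpha(x,y)=g_\alpha(\pi(y)/\pi(x))$, where $g_\alpha$ takes values in $[0,1]$, $g_\alpha(z)=zg_\alpha(1/z)$, and $g_\alpha(e^z)$ is Lipschitz. The value $g_\alpha(1)$ is $1$ for the MH rule $\alpha_{\rm MH}$, $1/2$ for Barker's rule $\alpha_{\rm B}$, and $r/(r+1)$ for their generalized Barker rule $\alpha^{\rm R}_r$.

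However the rule chooses its directions, they are in effect random. To state this, fix an iteration and drop the index $n$. Let $\G_0$ be generated by the past and by all the randomness of this iteration other than $O$, including the random seeds of any noisy evaluations.

\begin{propo}
\label{prop:frame}
There is a uniformly distributed orthonormal frame $\Pi=(e_1,\dots,e_k)$, independent of $\G_0$, with the following properties. The variable $K$ is a stopping time for $\G_j=\sigma(\G_0,e_1,\dots,e_j)$. Moreover $\Delta=\Pi a$, where $a\in\R^k$ is $\G_K$-measurable and $a_j=0$ for $j>K+1$.
\end{propo}

Let $b=\Pi^T\nabla U(X)$ be the vector of slopes of $U$ along the frame.

\begin{defi}
Put $\bar a=\E[a\mid\G_0,b]$. A sequence of samplers, indexed by $d$, is \emph{regular} if $\E|a-\bar a|^2=o(k)$ uniformly over iterations.
\end{defi}

Regularity says that, to leading order, the move depends on the frame only through the slopes. For the targets below, Lemmas~\ref{lem:curv} and \ref{lem:net} give
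\[
U(X+re_1)-U(X)=rb_1+Ir^2/2+o_P(1)\quad\text{for bounded }r.
\]
Hence the random walk with variance $l^2/d$ and any $\alpha\in\mathcal A$ is regular, by the Lipschitz property of $g_\alpha(e^z)$.

\section{Main theorems}
\label{sec:main}

We consider a sequence of targets indexed by $d$. All limits are as $d\to\infty$.

\begin{assum}
\label{as:target}
The function $U$ is $C^2$. There are constants $L$ and $\kappa$, not depending on $d$, such that $\|\nabla^2U\|_{\rm op}\le L$ and $\Var_\pi F\le\kappa\,\E_\pi|\nabla F|^2$ for locally Lipschitz $F$. Further,
\[
I_d:=d^{-1}\E_\pi|\nabla U|^2\to I\in(0,\infty).
\]
\end{assum}

A product density $\prod_i f(x_i)$ satisfies this if $f$ is positive and $C^2$, $f'/f$ is Lipschitz, and $f$ satisfies a Poincar\'e inequality. In that case $I=\E_f[(f'/f)^2]$. Smooth strongly log-concave targets with uniform constants are also covered whenever $I_d$ converges, with no restriction on the dependence between coordinates.

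\begin{theorem}
\label{thm:limit}
Under Assumption~\ref{as:target}, every stationary isotropic gradient-free sampler satisfies
\[
\E|X_{n+1}-X_n|^2\le\Big(\frac4I+o(1)\Big)\E K_n+o(1).
\]
Given the sequence $k_d$, the error terms are uniform over samplers and over $n$.
\end{theorem}

\begin{remark}
Consider a memoryless rule that is not isotropic, such as a coordinate-wise one. Suppose that it is translation invariant and preserves every rotation of the target. Inserting $O_n$ averages its squared jump distance over the orientations of the target. The bound therefore holds for that average, and so for the worst orientation.
\end{remark}

\begin{remark}
\label{rem:lift}
Suppose a rotation-equivariant sampler carries velocities that, at stationarity, are isotropic and independent of the position. Any run of iterations using $o(d)$ evaluations can then be regarded as one iteration of Definition~\ref{def:class}. Theorem~\ref{thm:limit} bounds its total squared displacement, which rules out a gain from ballistic motion on this scale.
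\end{remark}

A large jump distance need not mean fast exploration, since successive jumps may cancel. For a non-reversible sampler they may also reinforce each other. The next theorem shows that neither happens for regular samplers. Let $Z$ denote a solution of the Langevin equation in $\R^d$,
\begin{equation}
\label{eq:langevin}
dZ_t=-\tfrac12\nabla U(Z_t)\,dt+dW_t,\qquad Z_0=X_0 .
\end{equation}

\begin{theorem}
\label{thm:langevin}
In the setting of Theorem~\ref{thm:limit}, fix $T>0$. Put $M=\lfloor Td/k\rfloor$ and $A_n=d^{-1}\sum_{j<n}|\Delta_j|^2$.
\begin{enumerate}
\item[(a)] Uniformly over $n\le M$,
\[
A_n\le\frac4{Id}\sum_{j<n}K_j+o_P(1).
\]
\item[(b)] If the samplers are regular, then on an extended probability space there is a solution of \eqref{eq:langevin} such that
\[
\max_{n\le M}\ d^{-1}|X_n-Z_{A_n}|^2\to0\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

For reversible samplers, Theorem~\ref{thm:limit} bounds the Monte Carlo error even without regularity.

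\begin{corollary}
\label{cor:var}
In the setting of Theorem~\ref{thm:limit}, let $\pi=\prod_if(x_i)$. Suppose that the sampler, together with any auxiliary variables, is a stationary reversible Markov chain, and that $\liminf\E K_0>0$. For $\psi\in L^2(f)$, let $\sigma_i^2$ be the asymptotic variance of the ergodic average of $\psi(x_i)$. Then
\[
\liminf_{d\to\infty}\ \frac{\E K_0}{d}\cdot\frac1d\sum_{i=1}^d\sigma_i^2\ \ge\ I\sup_{0\neq\phi\in C_c^\infty}\frac{\Cov_f(\psi,\phi)^2}{\E_f[\phi'^2]} .
\]
\end{corollary}

The right side is the asymptotic variance of $\psi$ under the one-dimensional Langevin diffusion with speed $4/I$.

\subsection{An optimal algorithm}

We allow two kinds of evaluation. Exact evaluation is the special case $\eta=0$, $\hat\pi=\pi$, $N=1$.

\begin{assum}
\label{as:noise}
Distinct evaluations use independent randomness.
\begin{enumerate}
\item[(i)] A \emph{cheap} evaluation costs $1$ and returns $U(x)+\zeta$. The mean of $\zeta$ does not depend on $x$, and its variance is at most $\eta^2=O(d^{1/4})$.
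\item[(ii)] An \emph{accurate} evaluation costs $N=N_d\ge1$ and returns $\hat\pi(x)\ge0$, with $\E\hat\pi(x)=\pi(x)$ and $\sup_x\Var\{\hat\pi(x)/\pi(x)\}\to0$.
\end{enumerate}
\end{assum}

An unknown normalizing constant cancels from the algorithm. Fix an integer $m\ge3$. Let $Q$ be the orthogonal projection of $\R^m$ onto $S=\{w:\sum_jw_j=0\}$, and put
\[
\rho=d^{1/8},\qquad R=d^{1/4}.
\]

\medskip\noindent\textbf{Algorithm 1 (subspace bounce).} The state is $x$, together with a stored value $\hat\pi(x)$.
\begin{enumerate}
\item Draw a uniform orthonormal frame $\Pi=(\Pi_1,\dots,\Pi_m)$ in $\R^d$. Draw $v$ uniformly on the sphere of radius $\rho$ in $S$. Set $z=x+\Pi v$.
\item Make cheap evaluations $\hat U_j$ at $z+R\,\Pi_j$ for $j=1,\dots,m$. Set $G=Q\hat U/R$.
\item Set $v'=2\ip vG G/|G|^2-v$, or $v'=v$ if $G=0$. Propose $y=z-\Pi v'$.
\item Make an accurate evaluation at $y$. Move to $(y,\hat\pi(y))$ with probability $g_\alpha(\hat\pi(y)/\hat\pi(x))$.
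\end{enumerate}

An iteration costs $m+N$. The same cheap evaluations serve for the forward and the reverse move, so each direction is paid for only once. They are made far from $z$, so their noise has little effect on the estimated slope $G$. The algorithm does not need to know $I$.

\begin{theorem}
\label{thm:bounce}
Let $\alpha\in\mathcal A$. In every dimension, Algorithm~1 is reversible with respect to a law whose $x$-marginal is $\pi$. Start it from this law, and suppose that Assumptions~\ref{as:target} and \ref{as:noise} hold and $3\le m=o(d^{1/4})$. Then it is regular, its acceptance rate tends to $g_\alpha(1)$, and
\[
\frac{\E|X_1-X_0|^2}{m-2}\to h_\alpha:=\frac{4g_\alpha(1)}{I}.
\]
Moreover, for every $T>0$ there is a solution of \eqref{eq:langevin} such that
\[
\sup_{t\le T}\ d^{-1}\big|X_{\lfloor td/(m-2)\rfloor}-Z_{h_\alpha t}\big|^2\to0\quad\text{in probability.}
\]
\end{theorem}

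For a product target, it follows that a uniformly chosen coordinate converges in finite-dimensional distributions to the one-dimensional Langevin diffusion with speed $h_\alpha$.

Taking $\alpha=\alpha_{\rm MH}$ and $N\ll m\ll d^{1/4}$, and combining with Theorem~\ref{thm:limit}, gives our main conclusion.

\begin{corollary}
\label{cor:opt}
Let Assumptions~\ref{as:target} and \ref{as:noise} hold with $N=o(d^{1/4})$. Over all sequences of stationary isotropic gradient-free samplers that make at least one evaluation per iteration,
\[
\max\ \limsup_{d\to\infty}\ \frac{\E|X_1-X_0|^2}{\E[\text{cost of the iteration}]}=\frac4I .
\]
The maximum is attained by Algorithm~1.
\end{corollary}

\section{Comparison with known optimal scalings}
\label{sec:compare}

Table~\ref{tab} gives speeds per $d$ exact evaluations. Its first row is computed from Table~1 of \cite{avlr}. The other rows are $4g_\alpha(1)(m-2)/(m+1)$. With the MH rule, Algorithm~1 overtakes random walk Metropolis at $m=4$.

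\begin{table}[htbp]
\centering
\begin{tabular}{|l|ccc|}
\hline
 & $\alpha_{\rm MH}$ & $\alpha_2^{\rm R}$ & $\alpha_{\rm B}$\\
\hline
Random walk, optimally scaled & 1.33 & 1.15 & 0.96\\
Algorithm 1, $m=10$ & 2.91 & 1.94 & 1.45\\
Algorithm 1, $m\to\infty$ & 4 & $8/3$ & 2\\
\hline
\end{tabular}
\caption{Limiting speed multiplied by $I$. The upper bound is $4$.}
\label{tab}
\end{table}

\subsection{Intractable targets}

In the usual model for pseudo-marginal algorithms, effort $N$ buys an unbiased estimate of $\pi(x)$ whose logarithm has Gaussian error with variance $\eta^2/N$. \cite{strr} show that the random walk is then best tuned to scale $2.562/\sqrt{Id}$, noise variance $3.283$ and acceptance rate $0.070$. Its squared jump distance per unit cost is therefore about
\[
\frac{2.562^2\times0.070\times3.283}{I\eta^2}\approx\frac{1.51}{I\eta^2}.
\]
Assumption~\ref{as:noise}(ii) holds in this model as soon as $N/\eta^2\to\infty$. Thus Corollary~\ref{cor:opt} applies whenever $\eta^2=o(d^{1/4})$, and the gain over the random walk is a factor of about $2.65\eta^2$. To leading order, the noise costs nothing.

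For larger $\eta^2$, spend effort $N_0$ on each cheap evaluation, where $\eta^2/N_0=o(d^{1/4})$. One unit of Langevin time then costs $(I/4+o(1))\,dN_0$. This can be made to exceed $d+\eta^2d^{3/4}$ by an arbitrarily slowly growing factor, whereas the random walk needs order $\eta^2d$. Unlike the particle Langevin algorithm of \cite{nsf}, the method does not require the model to supply a gradient estimator.

Step~4 may also be carried out by a Bernoulli factory, in which case Theorem~\ref{thm:bounce} applies with $\hat\pi=\pi$. The factory is called once for every $m$ cheap evaluations. If its expected cost is $o(m)$ and $m\to\infty$, then $\alpha_r^{\rm R}$ attains the fraction $r/(r+1)$ of $4/I$.

\section{Conclusions}
\label{sec:conc}

For isotropic gradient-free samplers, the order $d$ of the random walk cannot be improved and the best constant is $4/I$. The reason is a balance. A move of squared length $J$ raises $U$ by about $IJ/2$ through curvature. The slopes along $K$ random directions can lower it by at most about $\sqrt{IKJ}$. At stationarity the two effects cancel, so $J\le4K/I$.

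Optimality here refers to jump distance and to the speed of the limiting diffusion, as is usual in optimal scaling. It does not cover every functional. In particular, Algorithm~1 nearly conserves $U$, and it should be mixed with random walk steps to ensure ergodicity and to estimate functions of $U$. The results are asymptotic, and we have not studied finite dimensions by simulation.

Three questions remain. We do not know the optimum when an iteration makes a number of evaluations of order $d$, so that full gradients become available. Remark~\ref{rem:lift} says nothing about persistent velocities over runs of that length. Finally, we do not claim that $d^{1/4}$ is the largest noise variance that can be tolerated without loss.

\appendix

\section{The target on a random subspace}
\label{app:sub}

Constants $C,c>0$ may depend on $L$, $\kappa$, $I$ and on parameters that are held fixed, but not on $d$ or the sampler. We take $d$ large. We use two standard concentration inequalities \citep{ledoux}. Let $F$ be $1$-Lipschitz, let $X\sim\pi$, and let $e$ be uniform on the unit sphere. Then
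\begin{equation}
\label{eq:conc}
\Pb(|F(X)-\E F(X)|>t)\le Ce^{-ct},\qquad \Pb(|F(e)-\E F(e)|>t)\le2e^{-cdt^2}.
\end{equation}
The first follows from the Poincar\'e inequality. Applied to $|\nabla U|$ and to $|x-\E X|$, it gives $\E|\nabla U(X)|^4+\E|X-\E X|^4\le Cd^2$ and
\begin{equation}
\label{eq:grad}
\Pb\big(\big||\nabla U(X)|^2/d-I_d\big|>t\big)\le Ce^{-ct\sqrt d},\qquad 0<t\le1.
\end{equation}

Call an event \emph{negligible} if its probability is at most $Ce^{-c\sqrt d}$. There are constants $u_d$ such that, for every fixed $\epsilon>0$, the events
\begin{equation}
\label{eq:negl}
\{|X-\E X|>2\sqrt{\kappa d}\},\qquad\{|U(X)-u_d|>\epsilon d\},\qquad\{|\Pi^T\nu|>\epsilon\}
\end{equation}
are negligible. Here $\Pi$ is a uniform $k$-frame and $\nu$ is an independent unit vector. For the second event, apply \eqref{eq:conc} to $U$ composed with the projection onto the ball $\{|x-\E X|\le2\sqrt{\kappa d}\}$, which is $C\sqrt d$-Lipschitz. For the third, $\Pi^T\nu$ has the law of the first $k=o(d)$ coordinates of $e$.

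Define
\[
D(x,w)=U(x+w)-U(x)-\ip{\nabla U(x)}w,\qquad\beta(x,r)=\E D(x,re).
\]
Then $|D(x,w)|\le L|w|^2/2$ and $|\nabla_wD|\le L|w|$. Also $|\partial_r\beta|\le Lr$, and $|\nabla_x\beta|\le Lr$ because $\beta(x,r)=\E U(x+re)-U(x)$. For a probability measure $\mu$, put
\[
J_\mu(x)=d^{-1}\int\tr\nabla^2U(x+w)\,\mu(dw),
\]
and write $J_s$ when $\mu$ is uniform on the ball of radius $s$. The divergence theorem gives
\begin{equation}
\label{eq:beta}
\beta(x,r)=\int_0^r sJ_s(x)\,ds .
\end{equation}
In particular, $\beta(x,r)=r^2J_\mu(x)/2$ for some $\mu$ on the ball of radius $r$.

\begin{lemma}
\label{lem:curv}
Let $\mu$ be supported on the ball of radius $r\le\sqrt d$. For $0<t\le1$,
\[
\Pb\big(|J_\mu(X)-I_d|>t+Cr/\sqrt d\big)\le Ce^{-ct\sqrt d}.
\]
Consequently $\|J_\mu(X)-I_d\|_{L^2}\le C(1+r)/\sqrt d$.
\end{lemma}

\begin{proof}
Let $V(x)=\int\nabla U(x+w)\mu(dw)$. Its Jacobian is symmetric, has norm at most $L$, and has trace $dJ_\mu$. Also $|V-\nabla U|\le Lr$. For $|s|\le1/(2L)$ the map $x\mapsto x+sV(x)$ is a diffeomorphism. Changing variables, and using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we get
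\begin{align*}
1&=\E\big[e^{U(X)-U(X+sV)}\det(\mathrm{Id}+s\nabla V)\big]\\
&\ge\E\exp\big\{s\big(dJ_\mu-\ip V{\nabla U}\big)-Ls^2|V|^2/2-L^2s^2d\big\}.
\end{align*}
Outside a negligible event, $|V|^2\le Cd$. Markov's inequality with $s=\pm ct$ therefore gives
\[
\Pb\big(|J_\mu-\ip V{\nabla U}/d|>t/2\big)\le2e^{-ct^2d}+Ce^{-c\sqrt d}.
\]
Now $|\ip V{\nabla U}-|\nabla U|^2|\le Lr|\nabla U|$, so \eqref{eq:grad} proves the first claim for $t\ge d^{-1/2}$. For smaller $t$ it is trivial. The second claim follows by integration, since $|J_\mu|\le L$.
\end{proof}

\begin{lemma}
\label{lem:net}
Fix $x$, let $\Pi$ be a uniform $k$-frame, and put $\Xi(w)=D(x,\Pi w)-\beta(x,|w|)$ for $w\in\R^k$. Then $\|\Xi(w)\|_{L^2}\le C|w|^2/\sqrt d$. For $r>0$ and $0<t<1$,
\[
\Pb\Big(\sup_{|w|\le r}|\Xi(w)|>3Ltr^2\Big)\le2(3/t)^ke^{-cdt^2}.
\]
\end{lemma}

\begin{proof}
The vector $\Pi w$ has the law of $|w|e$, and $e\mapsto D(x,|w|e)$ is $L|w|^2$-Lipschitz. So \eqref{eq:conc} gives the first claim. It also gives $\Pb(|\Xi(w)|>Ltr^2)\le2e^{-cdt^2}$ for $|w|\le r$. The ball $\{|w|\le r\}$ has a $tr$-net of at most $(3/t)^k$ points, and $\Xi$ is $2Lr$-Lipschitz on this ball. A union bound finishes the proof.
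\end{proof}

\begin{lemma}
\label{lem:quad}
Let $X$ and $Y$ both have law $\pi$. Suppose that $\Delta=Y-X$ lies in the span of a uniform $k$-frame $\Pi$ independent of $X$, where $k=o(d)$. Then $\{|\Delta|>\delta\sqrt d\}$ is negligible for every fixed $\delta>0$, and
\[
\E\big|D(X,\Delta)-I|\Delta|^2/2\big|\le o(1)\,(1+\E|\Delta|^2).
\]
\end{lemma}

\begin{proof}
Let $\delta\sqrt d\le r\le4\sqrt{\kappa d}$, and let $\xi\sim N(0,r^2d^{-1}\mathrm{Id})$ be independent of $X$. Write $\mathsf h$ for differential entropy. The entropy power inequality and the maximum entropy property of the Gaussian \citep{cover} give
\[
e^{2\mathsf h(X+\xi)/d}\ge e^{2\mathsf h(X)/d}+e^{2\mathsf h(\xi)/d},\qquad e^{2\mathsf h(X)/d}\le\frac{\kappa d}{r^2}\,e^{2\mathsf h(\xi)/d}.
\]
Moreover $\E U(X)=\mathsf h(X)$, and $\E U(X+\xi)\ge\mathsf h(X+\xi)$ because relative entropy is non-negative. Replacing $\xi$ by $r\xi/|\xi|$ moves it by $O(1)$ in $L^2$, and so changes $\E U(X+\xi)$ by $O(\sqrt d)$. Hence, for some $c_\delta>0$,
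\[
\E\beta(X,r)\ge\tfrac d2\log(1+\delta^2/\kappa)-C\sqrt d\ge5c_\delta d .
\]
On this range $\beta$ is $C\sqrt d$-Lipschitz in both arguments. Applying \eqref{eq:conc} on a fixed finite grid of values of $r/\sqrt d$ shows that, outside a negligible event, $\beta(X,r)\ge3c_\delta d$ throughout the range.

Outside a further negligible event, $|\Xi(w)|\le c_\delta d$ and $|\ip{\nabla U(X)}{\Pi w}|\le c_\delta d$ for all $|w|\le4\sqrt{\kappa d}$. This follows from Lemma~\ref{lem:net}, \eqref{eq:grad} and \eqref{eq:negl}. Then $\delta\sqrt d\le|\Delta|\le4\sqrt{\kappa d}$ forces $U(Y)-U(X)\ge c_\delta d$. Since $X$ and $Y$ both have law $\pi$, this last event and $\{|\Delta|>4\sqrt{\kappa d}\}$ are negligible by \eqref{eq:negl}. The first claim follows.

For the second, fix $\epsilon\in(0,1/2)$. Apply Lemmas~\ref{lem:curv} and \ref{lem:net} with $t=\epsilon$ at the $O(\log d)$ radii of the form $(1+\epsilon)^j$ in $[1/d,2\epsilon\sqrt d]$. Between consecutive radii, $\beta(x,r)/r^2$ changes by $O(\epsilon)$. Together with the first claim for $\delta=\epsilon$, this shows that outside a negligible event
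\[
\big|D(X,\Delta)-I|\Delta|^2/2\big|\le C_1\epsilon|\Delta|^2+C_1d^{-2},
\]
where $C_1$ does not depend on $\epsilon$. The left side is always at most $C|\Delta|^2$, and $\E|\Delta|^4\le Cd^2$. So the negligible event contributes $o(1)$ to the expectation. Let $\epsilon\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit} and Corollary~\ref{cor:var}}

\begin{proof}[Proof of Proposition~\ref{prop:frame}]
Apply the Gram-Schmidt procedure to $v_1,v_2,\dots,v$, discarding dependent vectors. Extend the result in a fixed measurable way to an orthonormal family $f_1,\dots,f_k$. Put $e_j=Of_j$ and $a_j=\ip v{f_j}$.

Given $\G_{j-1}$, the iteration can be replayed until it ends or first chooses a vector outside the span of $f_1,\dots,f_{j-1}$. Thus $f_j$ and $\{K\ge j\}$ are $\G_{j-1}$-measurable, and $a$ is $\G_K$-measurable. By induction, given $\G_{j-1}$ the matrix $O$ is uniform among the orthogonal matrices that send $f_i$ to $e_i$ for $i<j$. Hence $e_j$ is conditionally uniform on the unit sphere orthogonal to $e_1,\dots,e_{j-1}$.
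\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:limit}]
By Proposition~\ref{prop:frame},
\begin{equation}
\label{eq:b}
\E[b_j\mid\G_{j-1}]=0,\qquad\E[b_j^2\mid\G_{j-1}]\le\frac{|\nabla U(X)|^2}{d-k}.
\end{equation}
The first identity gives $\E[a_{K+1}b_{K+1}]=0$. The second, together with \eqref{eq:grad} at $t=d^{-1/4}$, gives
\[
\E\sum_{j\le K}b_j^2\le\frac{\E[K|\nabla U(X)|^2]}{d-k}\le(I+o(1))\E K+o(1).
\]
Since $|a|=|\Delta|$, we also have
\begin{equation}
\label{eq:young}
-\ip ab\le\frac I4|\Delta|^2+\frac1I\sum_{j\le K}b_j^2-a_{K+1}b_{K+1}.
\end{equation}
By stationarity, $U(X+\Delta)-U(X)=\ip ab+D(X,\Delta)$ has mean zero. Lemma~\ref{lem:quad} and \eqref{eq:young} now give
\[
\Big(\frac I2-o(1)\Big)\E|\Delta|^2\le\frac I4\E|\Delta|^2+(1+o(1))\E K+o(1),
\]
which is the claim.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:var}]
Fix $\phi$ and put $\Phi(x)=(\phi(x_i))_{i\le d}$. Since $\E\sum_ie_i^4\le3/d$ for the coordinates of a uniform unit vector $e$, Taylor's formula gives, for $r\le2\epsilon\sqrt d$,
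\[
\E|\Phi(x+re)-\Phi(x)|\le r\Big\{\Big(d^{-1}\sum_i\phi'(x_i)^2\Big)^{1/2}+C\epsilon\Big\}.
\]
The map $w\mapsto|\Phi(x+w)-\Phi(x)|$ is Lipschitz. So the net argument of Lemma~\ref{lem:net} applies to it, at the radii used in Lemma~\ref{lem:quad}. We combine this with Hoeffding's inequality for $d^{-1}\sum_i\phi'(X_i)^2$ and the first claim of Lemma~\ref{lem:quad}. Outside a negligible event,
\[
|\Phi(X+\Delta)-\Phi(X)|\le\big(\E_f[\phi'^2]^{1/2}+C_1\epsilon\big)|\Delta|+C_1/d .
\]
Let $s_i=\E(\phi(X_i+\Delta_i)-\phi(X_i))^2$. Theorem~\ref{thm:limit} then gives $\sum_is_i\le(4/I+o(1))\,\E_f[\phi'^2]\,\E K$.

For a reversible kernel $P$ and centred $\psi$, we have $\sigma_i^2+\Var_f\psi=2\ip{\psi(x_i)}{(1-P)^{-1}\psi(x_i)}$. By the Cauchy-Schwarz inequality this is at least $4\Cov_f(\psi,\phi)^2/s_i$. Average over $i$ using Jensen's inequality, and multiply by $\E K/d=o(1)$.
\end{proof}

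\section{Proof of Theorem~\ref{thm:langevin}}

In this appendix the subscripts $j$ and $n$ denote iterations, and error terms are uniform over $n\le M$. We use the following consequence of the inequality of \cite{lenglart}. If the conditional second moments of the increments of a vector-valued martingale sum to $o_P(t_d)$, then its maximal squared norm is $o_P(t_d)$.

\begin{proof}[\bf Proof of part (a)]
Theorem~\ref{thm:limit} gives $\E|a_j|^2\le Ck$, so $A_M=O_P(1)$. A union of $M+1=O(d)$ negligible events is negligible. Hence, uniformly over $j\le M$,
\[
U(X_j)=u_d+o_P(d),\qquad|\nabla U(X_j)|^2=Id+o_P(d),\qquad|\Delta_j|^2=o_P(d).
\]
Summing the increments of $U$ and applying Lemma~\ref{lem:quad}, we obtain
\begin{equation}
\label{eq:balance}
-\frac1{Id}\sum_{j<n}\ip{a_j}{b_j}=\frac{A_n}2+o_P(1).
\end{equation}
Now sum \eqref{eq:young} over iterations. There are at most $Td$ squared slopes, each with bounded second moment. By \eqref{eq:b} and Doob's inequality, their sum is at most $I\sum_{j<n}K_j+o_P(d)$. The last terms of \eqref{eq:young} form a martingale whose conditional variances sum to $O_P(d)$, so they contribute $o_P(d)$. Thus
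\[
\frac{A_n}2\le\frac{A_n}4+\frac1{Id}\sum_{j<n}K_j+o_P(1).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of part (b)]
Let $\mathcal F_j$ be the $\sigma$-field $\G_0$ of iteration $j$, enlarged by the auxiliary variables introduced below for earlier iterations.

\emph{Step 1: replacing $a_j$ by $\bar a_j$.} Let $E_j=\Pi_j(a_j-\bar a_j)$. For a fixed unit vector $w$ we have $\E|\Pi_j^Tw|^2=k/d$. The Cauchy-Schwarz inequality therefore gives
\[
|\E[E_j\mid\mathcal F_j]|^2\le\frac kd\,\E\big[|a_j-\bar a_j|^2\mid\mathcal F_j\big].
\]
By regularity, the norms of these conditional means sum to $M\sqrt{k/d}\cdot o(\sqrt k)=o(\sqrt d)$ in $L^2$. The martingale part has total second moment $M\cdot o(k)=o(d)$. So $\sum_{j<n}E_j=o_P(\sqrt d)$.

\emph{Step 2: separating drift and noise.} Let $\nu_j$ be the unit vector along $\nabla U(X_j)$, chosen arbitrarily if the gradient vanishes. Put $\mathcal H_j=\sigma(\mathcal F_j,\Pi_j^T\nu_j)$. Then $\bar a_j$ is $\mathcal H_j$-measurable, and the conditional law of $\Pi_j$ is invariant under orthogonal maps that fix $\nu_j$. Let $\xi_j$ be the component of $\Pi_j\bar a_j$ orthogonal to $\nu_j$. Given $\mathcal H_j$, it is uniform on a sphere in $\nu_j^\perp$. Outside the negligible event that some gradient vanishes,
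\[
\Pi_j\bar a_j=-\gamma_j\nabla U(X_j)+\xi_j,\qquad\gamma_j=-\frac{\ip{\bar a_j}{b_j}}{|\nabla U(X_j)|^2}.
\]
We have $\E|\ip{\bar a_j}{b_j}|\le Ck$ and $\E|\ip{a_j-\bar a_j}{b_j}|=o(k)$. So \eqref{eq:balance} yields
\begin{equation}
\label{eq:gamma}
\sum_{j<M}|\gamma_j|=O_P(1),\qquad\sum_{j<n}\gamma_j=\frac{A_n}2+o_P(1).
\end{equation}

\emph{Step 3: constructing the Brownian motion.} Let $t_j$ be an independent copy of one coordinate of a uniform unit vector, and put
\[
\omega_j=t_j\nu_j+(1-t_j^2)^{1/2}\xi_j/|\xi_j|.
\]
If $\xi_j=0$, use an independent uniform direction in $\nu_j^\perp$ in place of $\xi_j/|\xi_j|$. Then $\omega_j$ is uniform on the unit sphere and independent of $\mathcal H_j$. Given $\mathcal H_j$, the vector $\xi_j-|\bar a_j|\omega_j$ has mean zero and second moment at most $|\bar a_j|^2(2/d+|\Pi_j^T\nu_j|^2)$. By \eqref{eq:negl}, these bounds sum to $o_P(d)$. Hence
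\[
\sum_{j<n}\xi_j=\sum_{j<n}|\bar a_j|\omega_j+o_P(\sqrt d).
\]

For each $j$, draw a Brownian path from the origin, stopped on leaving the unit ball and conditioned to exit at $\omega_j$. Given $\mathcal H_j$, it is an unconditioned stopped Brownian path. Scale it by $|\bar a_j|$ in space and $|\bar a_j|^2$ in time. Concatenate these $M$ paths and continue with an independent Brownian motion. By the strong Markov property, the result is a Brownian motion $W$ independent of $X_0$. If $\tau_n$ is the total duration of the first $n$ pieces, then $W_{\tau_n}=\sum_{j<n}|\bar a_j|\omega_j$.

The exit time of the unit ball has mean $1/d$ and variance $2/(d^2(d+2))$. Also $\E\big||a_j|^2-|\bar a_j|^2\big|=o(k)$. Thus $\tau_n=A_n+o_P(1)$, and in particular $\max_j(\tau_{j+1}-\tau_j)=o_P(1)$. We have shown that
\begin{equation}
\label{eq:euler}
X_n=X_0-\sum_{j<n}\gamma_j\nabla U(X_j)+W_{\tau_n}+o_P(\sqrt d).
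\end{equation}

\emph{Step 4: comparison.} Let $Z$ solve \eqref{eq:langevin} with this $W$. It is stationary, so $\E|Z_s-Z_t|^4\le Cd^2|s-t|^2$ on bounded intervals. By Kolmogorov's criterion, $Z/\sqrt d$ and $\nabla U(Z)/\sqrt d$ are equicontinuous in probability there, uniformly in $d$. The latter is also bounded in probability.

Fix $\epsilon>0$ and group the indices $j<n$ by the value of $\lfloor\tau_j/\epsilon\rfloor$. There are $O_P(1/\epsilon)$ groups. On each, the sums of $\gamma_j$ and of $(\tau_{j+1}-\tau_j)/2$ differ by $o_P(1)$, by \eqref{eq:gamma}. Replace $\nabla U(Z)$ on each group by its first value. Since $\sum_j|\gamma_j|+\tau_M=O_P(1)$, letting $d\to\infty$ and then $\epsilon\to0$ gives
\[
\sum_{j<n}\gamma_j\nabla U(Z_{\tau_j})=\frac12\int_0^{\tau_n}\nabla U(Z_s)\,ds+o_P(\sqrt d).
\]
Subtracting \eqref{eq:langevin} from \eqref{eq:euler}, we get
\[
|X_n-Z_{\tau_n}|\le L\sum_{j<n}|\gamma_j|\,|X_j-Z_{\tau_j}|+o_P(\sqrt d).
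\]
The discrete Gronwall inequality and \eqref{eq:gamma} give $X_n-Z_{\tau_n}=o_P(\sqrt d)$. By equicontinuity, $\tau_n$ can be replaced by $A_n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bounce}}

\begin{proof}
\emph{Step 1: exactness.} Give $x$ Lebesgue measure. For fixed $\Pi$, the map $(x,v)\mapsto(z,v)$ preserves the product of Lebesgue measure and the law of $v$. The law of $G$ depends only on $(z,\Pi)$. Given $(z,\Pi,G)$, the map $v\mapsto v'$ is an orthogonal involution of $S$. It therefore preserves the law of $v$, and it exchanges $x=z-\Pi v$ with $y=z-\Pi v'$. So the proposal kernel is symmetric with respect to Lebesgue measure.

Let $\lambda_x$ be the law of $\hat\pi(x)$. Since $s\,g_\alpha(s'/s)$ is symmetric in $(s,s')$, the chain is reversible with respect to $s\,\lambda_x(ds)\,dx$, as in \cite{ar}. The $x$-marginal of this law is $\pi$.

\emph{Step 2: the estimated slope.} Let $x\sim\pi$. From now on $\Pi$ is the frame drawn by the algorithm, $b=\Pi^T\nabla U(x)$, and $f_1,\dots,f_m$ is the standard basis of $\R^m$. For $w\in\R^m$,
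\begin{equation}
\label{eq:model}
U(x+\Pi w)=U(x)+\ip bw+\beta(x,|w|)+\Xi(w).
\end{equation}
The cheap evaluations are made at $w_j=v+Rf_j$. Here $|w_j|^2=r_0^2+2Rv_j$, where $r_0^2=\rho^2+R^2$ and $v_j$ is the $j$th coordinate of $v$. Conditionally on $v$, \eqref{eq:beta} and Lemmas~\ref{lem:curv} and \ref{lem:net} give
\[
\big\|\beta(x,|w_j|)-\beta(x,r_0)-I_dRv_j\big\|_{L^2}\le\frac{CR^2|v_j|}{\sqrt d},\qquad\|\Xi(w_j)\|_{L^2}\le\frac{CR^2}{\sqrt d}.
\]
The projection $Q$ removes every term that does not depend on $j$. Hence
\[
G=I_dv+H,\qquad H=Qb+p+q,
\]
where $p\in S$ collects the two errors above and $q=Q\zeta/R$ is the evaluation noise. We have
\[
\E|p|^2\le C(\rho^2+m)R^2/d\le Cd^{-1/4}=o(1/m).
\]
Given $(x,\Pi,v)$, the vector $q$ has mean zero and covariance at most $\eta^2R^{-2}\,\mathrm{Id}$. Since $m\eta^2/R^2\to0$ and $\E|b|^2=mI_d$,
\begin{equation}
\label{eq:q}
\E|q|^2\to0,\qquad\ip qH=o_P(1),\qquad\ip qv=O_P(\rho\eta/R).
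\end{equation}
Also $\E|b|^4\le Cm^2$, so $|H|^2/m$ is uniformly integrable.

\emph{Step 3: the proposed move.} Since $m=o(\rho^2)$, we have $|G|/\rho\to I$ and $\hat G:=G/|G|=v/\rho+o_P(1)$. The proposal is $y=x+\Pi w$, where $w=v-v'$ is twice the projection of $v$ onto $G^\perp$. As $v=(G-H)/I_d$,
\begin{equation}
\label{eq:w}
w=-\frac2{I_d}\big(H-\ip H{\hat G}\hat G\big)=-\frac2IPb+o_P(\sqrt m).
\end{equation}
Here $P$ is the projection onto $S\cap v^\perp$, which has dimension $m-2$. The bound $|w|\le2|H|/I_d$ always holds, including when $G=0$. So $|w|^2/m$ is uniformly integrable.

\emph{Step 4: the acceptance probability.} We have $w\in S$ and $\ip Gw=0$. Since $|v-w|=|v|$, we also have $|w|^2=2\ip vw$. Therefore
\[
\ip bw+\frac{I_d}2|w|^2=\ip{Qb+I_dv}w=-\ip pw-\ip qw .
\]
The first term on the right is $o_P(1)$ by the Cauchy-Schwarz inequality. For the second, \eqref{eq:q} gives $\ip q{\hat G}=O_P(\eta/R)+o_P(1/\rho)=o_P(m^{-1/2})$. By \eqref{eq:w},
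\[
|\ip qw|\le C|\ip qH|+C|H|\,|\ip q{\hat G}|=o_P(1).
\]

The remaining terms of \eqref{eq:model} must be bounded uniformly, because $w$ depends on $x$ and $\Pi$. Note that $|w|\le2\rho$. By \eqref{eq:beta} and Lemma~\ref{lem:curv},
\[
\E\sup_{r\le2\rho}|\beta(x,r)-I_dr^2/2|\le C\rho^3/\sqrt d\to0 .
\]
Lemma~\ref{lem:net} with $r=2\rho$ and $t=d^{-1/3}$ gives $\Xi(w)=o_P(1)$, because $t\rho^2\to0$ and $m\log d=o(dt^2)$. We conclude that $U(y)-U(x)=o_P(1)$.

By Assumption~\ref{as:noise}(ii), $\hat\pi(y)/\pi(y)\to1$ in probability. The stored ratio $\hat\pi(x)/\pi(x)$ has the corresponding size-biased law, and it too tends to $1$, by the Cauchy-Schwarz inequality. So the acceptance probability tends to $g_\alpha(1)$ in probability.

\emph{Step 5: conclusion.} Let $u$ be the uniform variable used in the accept-reject decision, and put
\[
\Delta^*=-\frac2I\,\Pi Pb\ \mathbf 1\{u\le g_\alpha(1)\}.
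\]
Steps 3 and 4 and uniform integrability give $\E|\Delta-\Delta^*|^2=o(m)$. Since $\E|Pb|^2=(m-2)I_d$, the formula for the squared jump distance follows.

The matrix with columns $w_j$ has determinant $R^m$, because $v\in S$. So $K=m$, and we take $k=m+1$. The first $m$ vectors of the frame in Proposition~\ref{prop:frame} equal $\Pi$ times an orthogonal matrix determined by $v$. The coordinates of $\Delta^*$ in that frame are therefore functions of $\G_0$ and the slopes. Conditional expectation minimizes mean squared error, so the sampler is regular.

Finally, $|\Delta^*_j|^2/m$ is $|\nabla U(X_j)|^2/d$ times a factor that is independent and identically distributed over $j$, with bounded second moment. By \eqref{eq:grad} and Kolmogorov's maximal inequality,
\[
A_n=h_\alpha\frac{(m-2)n}d+o_P(1)\quad\text{uniformly over }n\le4Td/k .
\]
This range contains $n=\lfloor td/(m-2)\rfloor$ for all $t\le T$. Theorem~\ref{thm:langevin}(b) and the equicontinuity of $Z/\sqrt d$ complete the proof.
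\end{proof}

\end{document}
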